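# A sharp threshold for stable ties in the random multicriteria center location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multicriteria $p$-center problem with $m$ sites, $n$ clients and independent costs from one continuous distribution is considered, where $n\to\infty$ and $m/n$ stays between positive constants. Uniqueness of the optimum of the leading criterion is shown to have a sharp threshold at $p^*=e^{3/2}\sqrt{mn}\,e^{-\sqrt{\ln n}}(\ln n)^{-1/4}$. Below it the optimum is unique with high probability. Above it there are, with high probability, ties which no small perturbation removes. For $(1+\varepsilon)p^*\le p\le n/\ln^{10}n$ the double logarithm of the number of tied trajectories is found asymptotically, and up to $\exp(\frac12\ln^2(m/p))$ lexicographically ordered criteria are shown, with high probability, to break none of these ties.

**Mathematics subject classification:** 90C27, 90C29, 90C31, 05C80.

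**Keywords and phrases:** center location problem, lexicographically optimal trajectory, trajectory stability, random cost matrix, sharp threshold, random set cover.

## 1 Introduction

In a combinatorial problem with a linear criterion, a tie between optimal solutions is an accident of the data, and almost every perturbation removes it. Minimax criteria behave differently. Two solutions may owe their value to the same entry of the cost matrix, and then they can stay tied under all small perturbations.

Conditions for this effect were obtained for bottleneck and minimin problems in [2, 3]. For the multicriteria center location problem, Emelichev, Girlich and Karelkina [1] characterized the stable Pareto and lexicographic optima by binary relations between tied trajectories. Absence of ties is sufficient for stability [1, Corollaries 1 and 6], and their examples show that it is not necessary. This leaves a question: *are stable ties exceptional, or does a typical problem have them?*

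We answer it for independent identically distributed costs and comparable numbers of sites and clients. The answer changes abruptly when the number $p$ of centers passes an explicit value $p^*$. This value exceeds $n^{1-\varepsilon}$ and is smaller than $n$ divided by any power of $\ln n$. For $p\le n/\ln^{10}n$ we also estimate the number of ties and show that a large number of further independent criteria leaves them intact. The costs are not assumed to form a metric, and the window $p=(1+o(1))p^*$ is not studied.

Probabilistic analysis of center problems has dealt with the optimal value, notably in geometric models (see, e.g., [4]). The closest results we know concern dominating sets of random graphs. Glebov, Liebenau and Szabó [5] and Bohman, Warnke and Zhu [6] determine the domination number to within two values by the second moment method. By [6], this is possible for sets of size up to about $n^{2/3}$ and fails in general beyond that. Zhou [7] shows that, at a suitably chosen density, there is exactly one dominating set of size $\ln n$ with probability bounded away from zero. We know of no earlier threshold for uniqueness in these problems.

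The threshold $p^*=n^{1-o(1)}$ lies far beyond these ranges, and moments serve here only to locate the optimal value roughly. Lemma 1 is a computation of the kind made in [5, 6]. Lemma 2 combines it with concentration, following Frieze [8]. Lemma 3 is an overlap gap argument as in [9]. The main work is in Lemmas 4–8, which describe the exact optimum. They use a correlation inequality, the conditional law of the critical entry, and a double count over deleted clients. The last device is related to the sampling lemma of Gärtner and Welzl [10].

## 2 Basic definitions and notations

We use the model of [1]. Let $N_m=\{1,\dots,m\}$ be the set of sites and $N_n$ the set of clients. The set $T$ of trajectories consists of all $p$-element subsets of $N_m$, where $1\le p\le m-1$. A matrix $A=(a_{ijk})\in\mathbb R^{m\times n\times s}$ defines the criteria
$$f_k(t,A)=\max_{j\in N_n}\min_{i\in t}a_{ijk}\to\min_{t\in T},\qquad k\in N_s .$$
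Put $L_0^s(A)=T$, and let $L_k^s(A)$ be the set of minimizers of $f_k$ on $L_{k-1}^s(A)$. The lexicographic set $L^s(A)=L_s^s(A)$ is contained in the Pareto set $P^s(A)$. Let $Q^s(t,A)$ be the set of trajectories tied with $t$ in all criteria. A Pareto or lexicographic optimum is *stable* if it remains one under all sufficiently small perturbations of $A$.

**Standing assumptions.** The entries of $A$ are independent and have one continuous distribution. The numbers $m,p,s$ depend on $n$, we let $n\to\infty$, and $m/n$ stays between two positive constants.

Only the order of the entries matters, so we take them exponential with mean 1. They are distinct almost surely. "Whp" means with probability tending to 1, and inequalities are asserted for large $n$. When several ranges of $p$ are distinguished, we pass to subsequences. Put
$$p^*=e^{3/2}\sqrt{mn}\;e^{-\sqrt{\ln n}}\,(\ln n)^{-1/4}.$$

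Write $a_{ij}=a_{ij1}$, $f=f_1$ and $f^*=\min_T f$. A trajectory is *optimal* if it lies in $L_1^s(A)$, and $X=|L_1^s(A)|$. We have $f^*=a_{i^*j^*}$ for exactly one pair $(i^*,j^*)$, and every optimal trajectory contains $i^*$. Let $t^{\min}$ and $t^{\max}$ be the optimal trajectories with the least and the greatest value of $w(t)=\sum_{i\in t}2^i$. Let $V$ be the set of sites lying in some, but not all, optimal trajectories. We abbreviate $(t\setminus\{i\})\cup\{y\}$ to $t-i+y$.

A site $i$ *serves* a client $j$ *at level* $z$ if $a_{ij}\le z$. A set of sites serves $j$ if one of its members does. When no level is named, the level is $f^*$. A client is *private* to $i\in t$ if $i$ is the only site of $t$ serving it. Put $z_0=\max_j\min_{i\in N_m}a_{ij}$, so that $z_0\le f^*$. Let $\mathcal M$ be the event that no set of fewer than $p$ sites serves all clients.

Set
$$\ell=\ln\frac mp,\qquad \eta=e^{-\ell/10},\qquad H=\lceil\ell^3\rceil,\qquad \lambda=(\ell+1)\ln\frac{n}{p(\ell+1)},\qquad \Phi=\lambda+\ell-\ln p .$$
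The expected number of trajectories with $f(t)\le z$ is $M(z)=\binom mp(1-e^{-pz})^n$. We use two ranges of $p$:
$$n^{1/4}\le p\le n/\sqrt{\ln n},\tag{1}$$
$$n^{1/4}\le p\le n/\ln^{10}n.\tag{2}$$

In range (1) define $z_-<z_+$ by $M(z_\pm)=e^{\pm\eta p}$. Put $\rho_+=e^{-pz_+}$, and let $\mathcal W$ be the event $z_-<f^*\le z_+$. Let $\Gamma$ be the graph on $N_m$ in which two sites are adjacent if they serve a common client at level $z_+$. A site of an optimal trajectory is *loose* if it has exactly one private client, and that client is served at level $z_-$ by at least two sites of $N_m$.

Besides Chernoff's bounds we use two inequalities for independent random variables. Harris's inequality [11] states that $\mathsf P(E\cap F)\le \mathsf P(E)\mathsf P(F)$ if $E$ is increasing and $F$ is decreasing. McDiarmid's inequality [12] states that $\mathsf P(Y\le \mathsf EY-a)\le e^{-2a^2/n}$ for $a\ge0$, if each of the $n$ independent arguments of $Y$ can change it by at most 1.

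## 3 Properties

A small perturbation preserves the order of distinct entries. This gives

**Property 1.** *Almost surely, all sufficiently small perturbations leave the sets $P^s(A)$, $L_k^s(A)$ and $Q^s(t,A)$ unchanged. In particular, all Pareto and lexicographic optima are stable.*

**Property 2.** *If $\mathcal M$ fails, then $X\ge2$. If $z_0<f^*$, then no set of fewer than $p$ sites serves all clients other than $j^*$; in particular, $\mathcal M$ holds.*

*Proof.* A set of fewer than $p$ sites lies in at least two trajectories, which gives the first claim. For the second, adding to such a set the cheapest site for $j^*$ would give a value below $f^*$. $\square$

**Property 3.** *In range (1), $\lambda=(1+o(1))\ell^2$ and $\eta p\ge n^{1/6}$. For $z,z'\in[z_-,z_+]$,*
$$pz=(1+o(1))\ell,\qquad ne^{-pz}=(1+o(1))p\ell,\qquad nze^{-pz'}=\lambda+o(1).$$
*In particular, $mz$ and $nz$ are $e^{\ell+o(\ell)}$, and $\lambda z\to0$.*

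*Proof.* The first two claims are immediate. Since $\ln\binom mp=p(\ell+1)+O(p^2/m+\ln p)$, the definition of $z_\pm$ gives $ne^{-pz}=p(\ell+1+O(\eta))$. Hence $pz=\lambda/(\ell+1)+O(\eta)$, and $\eta\ell\to0$. $\square$

**Property 4.** *Let $\ell\to\infty$ and fix $0<\varepsilon<1$. If $p\le(1-\varepsilon)p^*$, then $\Phi\ge\varepsilon\ell/2$. If $p\ge(1+\varepsilon)p^*$, then $\Phi\le-\varepsilon\ell/2$.*

*Proof.* Put $b=\ln(\sqrt{mn}/p)=\ell+O(1)$ and $\varphi(b)=b-\frac12\ln b+\frac32$. Expansion gives
$$\Phi=b^2-b\ln b+3b-\ln n+O(\ln b)=\varphi(b)^2-\ln n+O(\ln^2b).$$
The value $p^*$ corresponds to $b^*=\sqrt{\ln n}+\frac14\ln\ln n-\frac32$. The function $\varphi$ increases, and $\varphi(b^*+\delta)=\sqrt{\ln n}+\delta+o(1)$ for fixed $\delta$. So $\varphi(b)-\sqrt{\ln n}$ is at least $0.6\varepsilon$ in the first case and at most $-0.6\varepsilon$ in the second. Finally, $\varphi(b)+\sqrt{\ln n}\ge(1-o(1))\ell$. $\square$

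**Property 5.** *Let $t,\tau\in T$ and $z\le z_+$, and let $K$ be a union of components of $\Gamma[t\triangle\tau]$. Every client served at level $z$ by both $t$ and $\tau$ is served at that level by $t\triangle K$.*

Indeed, the sites of $t\triangle\tau$ serving a given client lie in one component.

**Property 6.** *(i) Whp $z_0>0.9\ln n/m$.*

*(ii) In range (1), put $\Delta=\lceil8(m+n)z_+\rceil=e^{\ell+o(\ell)}$. With probability at least $1-(m+n)e^{-\Delta}$, every row and column of $(a_{ij})$ has at most $\Delta$ entries not exceeding $z_+$. Then $\Gamma$ has maximum degree at most $\Delta^2$. This holds whp if $mz_+\ge0.9\ln n$.*

*(iii) In range (2), put $u=\lceil4\ln n/z_-\rceil$, so that $u\le m$. Whp the sites $1,\dots,u$ serve all clients at level $z_-$, and so $z_0\le z_-$.*

*Proof.* The failure probability is $(1-n^{-0.9})^n$ in (i), at most $(e/8)^\Delta$ for each row or column in (ii), and at most $n^{-3}$ in (iii). $\square$

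## 4 Lemmas

For a level $z$, let $Z$ be the number of trajectories with $f(t)\le z$, and let $M=M(z)$. Let $E_r$ be the expected number of ordered pairs of such trajectories with exactly $r$ common sites. Let $h_r$ be the probability that two independent uniform trajectories have exactly $r$ common sites. Then $h_r\le\binom pr(p/m)^r$.

**Lemma 1.** *Let $\ell\to\infty$ and $ne^{-pz}=(1+o(1))p\ell$. Put $\gamma=e^{-0.45\ell}$. Then*
$$E_r\le M^2h_re^{\gamma r}\quad(0\le r\le p/2),\qquad E_{p-d}\le Me^{-d\ell/2}\quad(pe^{-2\ell}\le d\le p/2),\tag{3}$$
$$\mathsf EZ^2\le M^2\exp(pe^{-1.4\ell})+2M\exp(pe^{-\ell}).\tag{4}$$

*Proof.* Put $\rho=e^{-pz}=e^{-(1+o(1))\ell}$. Two trajectories with $r$ common sites both serve a given client at level $z$ with probability $q_r=1-2\rho+\rho^2e^{rz}$. For $r\le p/2$, convexity gives $e^{rz}-1\le(2r/p)\rho^{-1/2}$. Therefore
$$\bigl(q_r/(1-\rho)^2\bigr)^n\le\exp\bigl(2n\rho^2(e^{rz}-1)\bigr)\le\exp(5r\ell\rho^{1/2})\le e^{\gamma r}.$$
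This proves the first bound.

Next, $q_{p-d}/(1-\rho)\le1-\rho(1-e^{-dz})$. With $x=d/p>0$ this gives
$$\frac{E_{p-d}}M\le\binom pd\binom md e^{-n\rho(1-\rho^x)}\le\exp\Bigl\{d\Bigl(\ell+2+2\ln\frac1x-(1+o(1))\,\ell\,\frac{1-\rho^x}{x}\Bigr)\Bigr\}.$$
The ratio $(1-\rho^x)/x$ decreases in $x$. For $e^{-2\ell}\le x\le\frac1{10}$ it is at least $10-o(1)$, while $2\ln(1/x)\le4\ell$. For $\frac1{10}\le x\le\frac12$ it is at least $2-o(1)$, while $\ln(1/x)=O(1)$. This proves the second bound.

We have $\sum_rh_r\binom ri\le\binom pi(p/m)^i$ for every $i$. Hence
$$\sum_rh_re^{\gamma r}\le\bigl(1+(e^\gamma-1)p/m\bigr)^p\le\exp(pe^{-1.4\ell}).$$
Put $d_0=pe^{-2\ell}$. The terms $E_{p-d}$ with $d_0\le d\le p/2$ sum to at most $M$. Those with $d<d_0$ sum to at most
$$M\sum_{d\le d_0}\binom md^2\le M(em/d_0)^{2d_0}\le M\exp(pe^{-\ell}).$$
Thus (4) holds. $\square$

**Lemma 2.** *In range (1), $\mathsf P(\mathcal M\setminus\mathcal W)\to0$. In range (2), whp $\mathcal W$ and $\mathcal M$ hold and $z_0<f^*$.*

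*Proof.* We have $\mathsf P(f^*\le z_-)\le e^{-\eta p}\to0$. If $p\le n^{0.57}$, then $pe^{-1.4\ell}\to0$. So (4) at level $z_+$ gives $\mathsf EZ^2=(1+o(1))M^2$, and $f^*\le z_+$ whp.

Let $p>n^{0.57}$. Put $g=\lfloor\eta p/\ell^3\rfloor\ge n^{0.52}$ and $p'=p-g-1$. Replacing $p$ by $p'$ changes $\ln M(z_+)$ by $O(g\ell^2)=o(\eta p)$, and preserves the hypothesis of Lemma 1. Let $Y$ be the least number of clients left unserved at level $z_+$ by a set of $p'$ sites. By (4) and the Cauchy–Schwarz inequality,
$$\mathsf P(Y=0)\ge\tfrac12\exp(-pe^{-1.4\ell}).$$
One column changes $Y$ by at most 1, so $\mathsf P(Y=0)\le\exp(-2(\mathsf EY)^2/n)$. Consequently
$$\mathsf EY=O(pe^{-0.2\ell}+\sqrt n)=o(g),$$
and $Y\le g$ whp. Add the cheapest site for each unserved client. This gives fewer than $p$ sites serving all clients at level $\max(z_+,z_0)$. If $f^*>z_+$, then $\mathcal M$ fails.

In range (2), whp $z_0\le z_-<f^*$ by Property 6(iii), and Property 2 applies. $\square$

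Call two trajectories *near* if they have at least $(1-\eta)p$ common sites, and *far* if they have at most $\eta p$. A family of trajectories is *split* if any two of its members are near or far. Nearness is an equivalence relation on a split family, and its classes are called *clusters*.

**Lemma 3.** *In range (1), whp the family of trajectories serving all but at most $H$ clients at level $z_+$ is split.*

*Proof.* Apply (3) at level $z_+$. For $\eta p<r\le p/2$ we have $h_r\le e^{(1-0.9\ell)r}$. So $E_r\le\exp(2\eta p-\eta p\ell/2)$ whenever $\eta p<r<(1-\eta)p$. Exempting a set of $2H$ clients multiplies this bound by at most $(2n)^{2H}=\exp(O(\ln^4n))$, since $q_r\ge\frac12$. As $\eta p\ge n^{1/6}$, the sum over $r$ tends to zero. $\square$

In the next two lemmas (1) holds, and $t$ denotes either $t^{\min}$ or $t^{\max}$. For $\emptyset\ne D\subseteq K\subseteq N_m$, let $J=J(K,D)$ be the set of clients served by $D$ at level $z_-$ and not served by $K\setminus D$ at level $z_+$. This set depends only on the rows $A_K$ of $(a_{ij})$ indexed by $K$. Let $\nu$ be the number of clients in $J$ not served by $t\setminus K$ at level $z_+$.

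**Lemma 4.** *Let $\mathcal E$ be an event determined by $(t,i^*)$ which implies $D\subseteq t$. For every $r\ge0$,*
$$\mathsf P(\mathcal W,\ \mathcal E,\ \nu\le r\mid A_K)\le \mathsf P(\mathcal W,\ \mathcal E\mid A_K)\;\mathsf P\bigl(\mathrm{Bin}(|J|,\rho_+)\le r\mid A_K\bigr).$$

*Proof.* By summation it suffices to treat $\mathcal E=\{t=\tau,\ i^*=v\}$ for fixed $\tau\supseteq D$ and $v$. Condition on all entries except the $a_{ij}$ with $i\in\tau\setminus K$ and $j\in J$. Call these entries free.

The set $D$ serves $J$ at level $z_-$. Hence the free entries do not affect whether $z_-<f(\tau)\le z_+$. When this holds, they affect neither $f(\tau)$ nor the entry attaining it. Raising a free entry cannot improve another trajectory. So $\mathcal W\cap\mathcal E$ is increasing in the free entries.

The number $\nu$, computed for $\tau$, is also increasing in them. It is binomial with $|J|$ trials and success probability $e^{-|\tau\setminus K|z_+}\ge\rho_+$. Apply Harris's inequality and average. $\square$

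A pair $D\subseteq K$ is *admissible of order* $d$ if $|D|=d$, $1\le d\le\eta p$ and $|K|\le2d+2$. It is an *exchange* for $t$ if, in addition, $\Gamma[K]$ is connected, $D\subseteq t$, and $(t\cup K)\setminus D$ serves all clients other than $j^*$. A site *lies in* the exchange if it belongs to $K$.

**Lemma 5.** *(i) For each site $v$ and uniformly in $d$, the probability that $\mathcal W$ holds and $v$ lies in an exchange of order $d$ is at most $e^{-(1-o(1))\lambda d}$.*

*(ii) The probability that $\mathcal W$ holds and there is an exchange $(\{i,y\},\{i\})$ in which $i\neq y$ serve two common clients at level $z_+$ tends to zero.*

*(iii) In range (2), whp $i^*$ lies in no exchange.*

*Proof.* On $\mathcal W$ we have $j^*\notin J$ whenever $D\subseteq t$, so an exchange has $\nu=0$. Put
$$\psi(K,D)=\mathbf 1\{\Gamma[K]\text{ is connected}\}\,(1-\rho_+)^{|J|}.$$
This is a function of $A_K$. Let $\Psi_{v,d}$ be its sum over the admissible pairs of order $d$ with $v\in K$. By Lemma 4, the probability in (i) is at most $\mathsf E\Psi_{v,d}$.

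Suppose $|K|=k\ge2$ and $\Gamma[K]$ is connected. Then $K$ and some $r\le k-1$ clients span a tree of entries not exceeding $z_+$. The complete bipartite graph with parts of sizes $k,r$ has $k^{r-1}r^{k-1}$ spanning trees. So the expected number of choices of $K\ni v$, $D$ and the tree is at most
$$\frac{m^{k-1}}{(k-1)!}\,2^k\,\frac{n^r}{r!}\,k^{r-1}r^{k-1}z_+^{k+r-1}\le2^ke^{k+r}(mz_+)^{k-1}(nz_+)^r=e^{O(d\ell)}.$$
For $k=1$ there is one choice, with $r=0$. Each of the other $n-r$ columns independently contributes to the expectation of $(1-\rho_+)^{|J|}$ the factor
$$1-\rho_+(1-e^{-dz_-})e^{-(k-d)z_+}=1-(1+o(1))\lambda d/n .$$
Here we used Property 3 and $kz_+=O(\eta\ell)=o(1)$. Summing over $k,r$ and using $\ell=o(\lambda)$, we get
$$\mathsf E\Psi_{v,d}\le e^{-(1-o(1))\lambda d}.\tag{5}$$
This proves (i). The same computation, with two common clients in place of the tree, bounds the probability in (ii) by $m^2n^2z_+^4e^{-(1-o(1))\lambda}=o(1)$.

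For (iii), apply Lemma 4 with $\mathcal E=\{D\subseteq t,\ i^*\in K\}$. The probability that $\mathcal W$ holds and $i^*$ lies in an exchange is at most
$$\sum_d\mathsf E\Psi_{i^*,d}\le\sum_d\mathsf E\max_v\Psi_{v,d}.$$
By (5), the orders $d>\ln n$ contribute at most $m\sum_{d>\ln n}e^{-\lambda d/2}=o(1)$.

There are $\exp(O(\ln^2n))$ admissible pairs of order $d\le\ln n$. For each of them $|J|$ is binomial with mean $(1+o(1))dnz_-$, and $nz_-\ge\ln^{10}n$. Outside an event of probability $\exp(-\ln^3n)$, all these pairs have $|J|\ge dnz_-/2$ and the degree bound of Property 6(ii) holds. Then a site lies in at most $\Delta^{4k}$ connected sets of size $k$, so $\max_v\Psi_{v,d}\le e^{-\lambda d/3}$. The exceptional event contributes $o(1)$, because $\psi\le1$. Lemma 2 completes the proof. $\square$

For a client $j$ put
$$S_j(z)=\{\tau\in T:\ \max_{j'\ne j}\min_{i\in\tau}a_{ij'}<z\},$$
and let $U_j(z)$ be the union of the members of $S_j(z)$. Put $S=S_{j^*}(f^*)$ and $U=U_{j^*}(f^*)$. All optimal trajectories belong to $S$.

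**Lemma 6.** *Given $j^*=j$, the value $f^*$ and all columns other than $j$, the site $i^*$ is uniformly distributed on $U$. In range (2), $\mathsf P(\mathcal W,\ |U|>u)=O(n^{-2})$.*

*Proof.* Fix the columns other than $j$; they determine $U_j(z)$ for all $z$. We have $(i^*,j^*,f^*)=(i,j,z)$ if and only if $i\in U_j(z)$, $a_{ij}=z$, and $a_{i'j}>z$ for all other $i'\in U_j(z)$. This event has density
$$\mathbf 1\{i\in U_j(z)\}\,e^{-z|U_j(z)|}$$
in $z$, which proves the first claim. Summing over $i,j$ and integrating over $(z_-,z_+]$ bounds the probability in the second claim by $mne^{-uz_-}=O(n^{-2})$. $\square$

**Lemma 7.** *In range (2) the following hold whp.*

*(i) Every component $K$ of $\Gamma[t^{\min}\triangle t^{\max}]$ has equally many sites in $t^{\min}$ and $t^{\max}$, and $(K,K\cap t^{\min})$ is an exchange for $t^{\min}$.*

*(ii) For any fixed $0<\theta<1$, $|V|\le me^{-(1-\theta)\lambda}$.*

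*Proof.* By Lemmas 2, 3 and 5, whp $\mathcal W$ holds, $z_0<f^*$, the family $S$ is split, and $i^*$ lies in no exchange for $t^{\min}$ or $t^{\max}$.

On this event let $t\in\{t^{\min},t^{\max}\}$, let $\tau\in S$ be near $t$, and let $K$ be a component of $\Gamma[t\triangle\tau]$. By Property 5, $t\triangle K$ serves all clients other than $j^*$. By Property 2, $|K\cap\tau|\ge|K\cap t|$. Since $|\tau|=|t|$, equality holds for every component, and $(K,K\cap t)$ is an exchange. In particular, $i^*\in\tau$. Thus $i^*$ belongs to every member of the clusters of $t^{\min}$ and $t^{\max}$ in $S$. For (i) it remains to show that these clusters coincide whp.

Whenever $S$ is split, choose in each cluster the member with least $w$. Let there be $k$ such representatives, and suppose $|U|\le u$. In range (2) we have $\eta=O(1/\ln n)$, so $\eta u/p=O(1/\ell)\to0$. Any $k'\le1/\eta$ representatives have a union of size at least
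$$k'p-\binom{k'}2\eta p\ge k'p/2 .$$
Since $2u/p<\lfloor1/\eta\rfloor$, it follows that $k\le2|U|/p$. So at most $k^2\eta p/2\le2\eta|U|^2/p$ sites belong to two representatives.

The representatives are determined by $S$. By Lemma 6, $i^*$ belongs to two of them with probability at most $2\eta u/p+o(1)=o(1)$. This proves (i).

If $V\neq\emptyset$, its greatest element belongs to $t^{\max}\setminus t^{\min}$. By (i) it lies in an exchange for $t^{\min}$. Put $R=\min(m,\lceil e^{(1-\theta/2)\lambda}\rceil)$. By Lemma 5(i), whp none of the $R$ greatest sites lies in an exchange, so $V$ misses these sites.

If $R=m$, we are done. Otherwise note that, by symmetry of the rows, $V$ is a uniform subset of $N_m$ given its size. It misses $R$ fixed sites with conditional probability at most $e^{-|V|R/m}$. This tends to zero when $|V|>me^{-(1-\theta)\lambda}$. $\square$

The last lemma produces ties.

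**Lemma 8.** *Let (1) hold and $p\ge p^*$. For any $R=R(n)\ge0$,*
$$\mathsf P(\mathcal W,\ \mathcal M,\ t^{\min}\text{ has at most }R\text{ loose sites})\le(R+1)e^{\Phi+o(\ell)}+o(1).$$

*Proof.* Write $t=t^{\min}$. Here $p=n^{1-o(1)}$ and $\Delta=n^{o(1)}$. If $mz_+<0.9\ln n$, then $\mathsf P(\mathcal W)\to0$ by Property 6(i). So assume $mz_+\ge0.9\ln n$. We work on the event in the statement. At a cost of $o(1)$ we also assume the conclusions of Property 6(ii) and Lemma 3.

*Step 1. Regular sites.* Call $i\in t$ *regular* if

(a) it has at most $H$ private clients;

(b) each of them is served by at least two sites at level $z_-$;

(c) it lies in no exchange;

(d) its distance from $i^*$ in $\Gamma$ exceeds 2.

Fix a trajectory $\tau$ and condition on $f(\tau)\le z_+$. The columns remain independent. A given client is served at level $z_-$ by at most one site of $\tau$ with probability at most
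$$(1+pz_-)e^{-(p-1)z_-}/(1-\rho_+)=(1+o(1))p\ell^2/n .$$
So the expected number of $\tau$ with $f(\tau)\le z_+$ and more than $2p\ell^2$ such clients is at most $e^{\eta p-p\ell^2/4}=o(1)$. We may therefore assume that $t$ has at most $2p\ell^2$ private clients in all. Then at most $2p/\ell$ sites violate (a).

The expected number of clients served by at most one site of $N_m$ at level $z_-$ is at most $n(1+mz_-)e^{-(m-1)z_-}\le n^{0.3}$. This bounds the expected number of violations of (b). By Lemma 5(i), the expected number of violations of (c) on $\mathcal W$ is at most $me^{-\lambda/2}=o(p)$. At most $3\Delta^4$ sites violate (d). Hence, at a further cost of $o(1)$, at least $p/2$ sites are regular.

*Step 2. Deleting private clients.* Let $i$ be regular. By $\mathcal M$ it has a private client $x$. Let $W$ be the set of its other private clients. Let $B$ be the matrix $(a_{ij})$ without the columns $W$, and let $f_B$ be its criterion. The client $j^*$ is private to $i^*\neq i$, so $j^*\notin W$ and $f_B(t)=f^*$.

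The family $\{\tau:f_B(\tau)\le z_+\}$ is split. Order it lexicographically by $(f_B,w)$. Call the first member of each cluster its *leader*, and list the leaders in this order as $\tau_1,\tau_2,\dots$. We claim that

$(*)$ the leader of the cluster of $t$ is $t-i+y$ for some site $y$ serving $x$, possibly $y=i$.

Let $\tau$ be near $t$, with $f_B(\tau)\le f^*$. If $i\in\tau$, then $\tau$ also serves $W$ and is optimal.

Suppose $i\notin\tau$, and let $K_0$ be the component of $i$ in $\Gamma[t\triangle\tau]$. For any other component $K$, the set $t\triangle K$ contains $i$, so it serves all clients by Property 5. By $\mathcal M$, $|K\cap\tau|\ge|K\cap t|$. Hence $|K_0\cap\tau|\le|K_0\cap t|$. If $D=(K_0\cap t)-i$ were nonempty, then $(K_0,D)$ would be an exchange, because $(t\cup K_0)\setminus D=(t\triangle K_0)+i$. This contradicts (c).

So $K_0\cap t=\{i\}$. Some $y\in\tau\setminus t$ serves $x$ and is adjacent to $i$. Therefore $K_0=\{i,y\}$. By Property 5 applied to the other components, $\tau-y+i$ is optimal.

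In both cases $\tau=t'-i+y$, where $t'\ni i$ is optimal and $y$ serves $x$. By (d), $y$ does not serve $j^*$, so $f_B(\tau)=f^*$. Moreover $w(\tau)\ge w(t-i+y)$, because $w(t')\ge w(t)$. The trajectory $t-i+y$ is itself near $t$ and has $f_B\le f^*$. This proves $(*)$.

Define the loose sites of a leader $\tau$ as in Section 2, using the matrix $B$ and the level $f_B(\tau)$. By (b), $y$ is loose in $t-i+y$, with private client $x$. We claim that every other loose site $v$ of $t-i+y$ is loose in $t$ for the full matrix.

Let $x'$ be the private client of $v$ in $t-i+y$, and let $y'\ne v$ serve $x'$. A client private to $v$ in $t$ is not in $W$. So it equals $x'$ or is served by $y$. In the latter case $\{i,y,v,y'\}$ is connected in $\Gamma$, and together with $D=\{v\}$ it forms an exchange. This contradicts (c). By $\mathcal M$, the site $v$ therefore has exactly one private client in $t$, namely $x'$, and the claim follows. Thus the leader in $(*)$ has at most $R+1$ loose sites.

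*Step 3. Counting.* Put $\kappa=9H$. Now let $W$ be any fixed set of $h\le H$ clients, and form $B$ as above. If the family $\{f_B\le z_+\}$ is not split, we regard $B$ as having no leaders. Form a list $\Lambda(B)$ of all pairs $(\tau_l-y+i,\ i)$ such that:

- $l\le\kappa$, $f_B(\tau_l)>z_-$, and $\tau_l$ has at most $R+1$ loose sites;
- $y$ is one of these sites, and its private client is served by at most $\Delta$ sites at level $z_+$;
- $i\notin\tau_l-y$ serves that client at level $z_+$.

The list depends only on $B$ and has at most $\kappa(R+1)\Delta$ members.

Say that $(i,W)$ has *type I* if $i$ serves all of $W$ at level $z_+$ and, for some $(t',i)\in\Lambda(B)$, the set $t'-i$ serves no client of $W$ at level $z_-$. The columns $W$ are independent of $B$. By Property 3, the expected number of pairs of type I is at most
$$\kappa(R+1)\Delta\sum_h\binom nh\bigl(z_+e^{-(p-1)z_-}\bigr)^h\le(R+1)e^{\lambda+\ell+o(\ell)}.\tag{6}$$

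Say that $(i,W)$ has *type II* if $i$ serves all of $W$ at level $z_+$, the matrix $B$ has at least $\kappa$ leaders, and each of $\tau_1,\dots,\tau_\kappa$ leaves a client of $W$ unserved at level $z_-$. These leaders are pairwise far and $\kappa\eta\to0$. So they contain pairwise disjoint sets of at least $p/2$ sites each, avoiding $i$. Given $B$, the probability of type II is therefore at most
$$z_+^h\bigl(he^{-pz_-/2}\bigr)^\kappa\le z_+^he^{-\kappa\ell/3}.$$
Since $1\le nz_+\le e^{2\ell}$, the expected number of pairs of type II is at most
$$m\sum_{h\le H}(nz_+)^he^{-3H\ell}\le m(H+1)e^{-H\ell}=o(p).\tag{7}$$

Finally, take a regular site $i$ with its set $W$ from Step 2. If the leader of the cluster of $t$ is among the first $\kappa$, then $(t,i)\in\Lambda(B)$ by Step 2, and $(i,W)$ has type I.

Otherwise $\tau_1,\dots,\tau_\kappa$ all precede $t$. Suppose that one of them, $\tau_l$, served all of $W$ at level $z_-$. Then it would be optimal, with $f_B(\tau_l)=f^*$ and $w(\tau_l)<w(t)$. This contradicts $t=t^{\min}$. So $(i,W)$ has type II.

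There are thus at least $p/2$ pairs of the two types. Markov's inequality with (6) and (7) proves the lemma. $\square$

## 5 Theorems

The standing assumptions of Section 2 apply throughout.

**Theorem 1.** *Fix $0<\varepsilon<1$. For any number $s$ of criteria,*
$$\mathsf P\bigl(|L_1^s(A)|=1\bigr)\to\begin{cases}1,&\text{if }1\le p\le(1-\varepsilon)p^*,\\[2pt]0,&\text{if }(1+\varepsilon)p^*\le p\le m-1.\end{cases}$$

*Proof.* We consider four cases.

*Case 1: $p\le n^{1/4}$.* Choose $z$ with $M(z)=\ell$. Lemma 1 applies, and $pe^{-2\ell}<1$. By (3),
$$\sum_{0<r<p}E_r\le\ell^2\sum_{r\ge1}(2p^2/m)^r+\ell\sum_{d\ge1}e^{-d\ell/2}=o(1).$$
Also $E_0\le\ell^2$ and $E_p=\ell$. Hence $\operatorname{Var}Z\le\ell+o(1)$, and $f^*\le z$ whp. Moreover, whp no two distinct trajectories with $f\le z$ intersect. All optimal trajectories contain $i^*$, so $X=1$ whp.

*Case 2: $n^{1/4}<p\le(1-\varepsilon)p^*$.* Here (2) holds and $\ell\ge\sqrt{\ln n}$. So $\lambda\ge(1-o(1))\ln n$ and $\ln n=e^{o(\ell)}$. Write $t=t^{\min}$. By Lemmas 2 and 5(i), an exchange of order at least 2 exists with probability at most $me^{-(2-o(1))\lambda}+o(1)=o(1)$.

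Suppose $X\ge2$, so that $t\ne t^{\max}$. We discard events of probability $o(1)$. By Lemma 7(i), some component of $\Gamma[t\triangle t^{\max}]$ gives an exchange $(\{i,y\},\{i\})$ with $y\notin t$. By Property 5, $y$ serves all private clients of $i$. By Lemma 5(ii) and $\mathcal M$, the site $i$ has exactly one private client $x$. Any site serving $x$ can replace $i$, so $i$ is the least such site. By Property 6(iii), $i\le u$.

It remains to show that whp no site $i\le u$ of $t$ has exactly one private client. Take $K=D=\{i\}$. On $\mathcal W$ the clients counted by $\nu$ are private to $i$, so such a site has $\nu\le1$. By Chernoff's bound, whp
$$|J(\{i\},\{i\})|\ge N:=\lceil(1-\ell^{-2})nz_-\rceil\qquad\text{for all }i.$$
Property 3 gives $N\rho_+=\lambda+O(1)$, so $\mathsf P(\mathrm{Bin}(N,\rho_+)\le1)=O(\lambda e^{-\lambda})$. By Lemma 4, the probability in question is at most
$$o(1)+O(\lambda e^{-\lambda})\sum_{i\le u}\mathsf P(\mathcal W,\ i\in t).$$
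Now $t\subseteq U$. By symmetry of the rows and Lemma 6,
$$\sum_{i\le u}\mathsf P(\mathcal W,\ i\in U)=\frac um\,\mathsf E\bigl(|U|\mathbf 1_{\mathcal W}\bigr)\le\frac{2u^2}m=pe^{-\ell+o(\ell)}.$$
Hence $\mathsf P(X\ge2)\le e^{-\Phi+o(\ell)}+o(1)$, which tends to zero by Property 4.

*Case 3: $(1+\varepsilon)p^*\le p\le n/\sqrt{\ln n}$.* If $X=1$, then $\mathcal M$ holds by Property 2. On $\mathcal W$ a loose site can be replaced by another site serving its private client, so $X=1$ also excludes loose sites. Lemma 2 and Lemma 8 with $R=0$ give $\mathsf P(X=1)\le e^{\Phi+o(\ell)}+o(1)$. This tends to zero by Property 4.

*Case 4: $p>n/\sqrt{\ln n}$.* Put $z=0.9\ln n/m$. Whp $z<z_0\le f^*$. The expected number of clients left unserved at level $z$ by the first $\lfloor p/2\rfloor$ sites is $ne^{-\lfloor p/2\rfloor z}=o(p)$. Adding the cheapest site for each of them shows that $\mathcal M$ fails whp. By Property 2, $X\ge2$ whp. $\square$

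**Theorem 2.** *Fix $0<\varepsilon,\theta<1$ and let $(1+\varepsilon)p^*\le p\le n/\ln^{10}n$. Then whp*
$$\ln n-(1+\theta)\ln^2\frac mp\ \le\ \ln\ln|L_1^s(A)|\ \le\ \ln n-(1-\theta)\ln^2\frac mp .$$

*Proof.* The upper bound follows from $X\le2^{|V|}$, Lemma 7(ii) with $\theta/2$, and $\lambda=(1+o(1))\ell^2$.

For the lower bound put $R=e^{-\Phi-\varepsilon\ell/4}$. By Property 4 and Lemmas 2 and 8, whp $\mathcal W$ and $\mathcal M$ hold and $t^{\min}$ has more than $R$ loose sites. By Property 6(ii), whp at least $R/(\Delta^2+1)$ of them are pairwise nonadjacent in $\Gamma$. For each of these choose a substitute, that is, another site serving its private client. No substitute belongs to $t^{\min}$.

Replace any subset of the chosen sites by their substitutes. No client is served by two removed sites. So a client not served by the retained sites is private to a removed site, and the substitute of that site serves it. The resulting set serves all clients and has at most $p$ sites, hence exactly $p$ by $\mathcal M$.

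Different subsets give different optimal trajectories. Thus $X\ge2^{R/(\Delta^2+1)}$, and
$$\ln\ln X\ge-\Phi-O(\ell)=\ln n-(1+o(1))\ell^2 .\qquad\square$$

**Theorem 3.** *Let $p\le n/\ln^{10}n$ and $s\le\exp(\frac12\ln^2(m/p))$. Then whp $L^s(A)=L_1^s(A)$.*

*Proof.* For $p\le n^{1/4}$ this follows from Theorem 1. In range (2), condition on the costs of the first criterion. By Lemma 7(ii) we may assume $|V|\le pe^{\ell-0.9\lambda}$. Let $I$ be the intersection of all optimal trajectories. Then $|I|\ge p/2$, and $I\subseteq t\subseteq I\cup V$ for every optimal $t$.

Fix $k\ge2$, and let the client $j$ attain $F=\max_{j'}\min_{i\in I}a_{ij'k}$. If $a_{ijk}>F$ for all $i\in V$, then $f_k(t,A)=F$ for every optimal $t$. The rows indexed by $V$ are independent of $(F,j)$. So this condition fails with probability at most
$$|V|\,\mathsf EF\le|V|(1+\ln n)/|I|,$$
because $F$ is the maximum of $n$ independent exponential variables of rate $|I|$. Since $1+\ln n\le e^\ell$, the sum over $k$ is at most $2se^{2\ell-0.9\lambda}\to0$. $\square$

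## 6 Corollaries

The theorems and Property 1 show when the sufficient conditions of [1, Corollaries 1 and 6] account for the stability of a typical lexicographic optimum. Fix $0<\varepsilon<1$.

**Corollary 1.** *If $p\le(1-\varepsilon)p^*$ and $s$ is arbitrary, then whp there is one lexicographic optimum $t^0$, and $L_1^s(A)=Q^s(t^0,A)=\{t^0\}$.*

**Corollary 2.** *Let $(1+\varepsilon)p^*\le p\le n/\ln^{10}n$ and $s\le\exp(\frac12\ln^2(m/p))$. Whp every $t^0\in L^s(A)$ is stable both as a lexicographic and as a Pareto optimum, although the set $Q^s(t^0,A)=L_1^s(A)$ has more than one element.*

Revealing the entries $a_{ij}$ in increasing order gives a statement about random set covers.

**Corollary 3.** *Add the edges of the complete bipartite graph between $N_m$ and $N_n$ in uniformly random order. Stop when some $p$ vertices of $N_m$ first dominate $N_n$. Whp this dominating set is unique if $p\le(1-\varepsilon)p^*$, and is not unique if $(1+\varepsilon)p^*\le p\le m-1$.*

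## 7 Examples

The first example shows the mechanism which produces ties at the threshold.

**Example 1.** Let $m=n=3$, $p=2$, $s=1$ and
$$A=\begin{pmatrix}1&4&9\\7&8&2\\6&5&3\end{pmatrix}.$$
Then $f(\{1,2\})=f(\{1,3\})=4$ and $f(\{2,3\})=6$. Both optima take their value from $a_{12}$. In $\{1,2\}$, site 2 has the single private client 3, which site 3 also serves. The tie survives every perturbation that changes each entry by less than $1/2$.

The next example compares two large problems on opposite sides of the threshold.

**Example 2.** Let $m=n$. For $p=\lfloor ne^{-\sqrt{\ln n}}/(\ln n)^{1/4}\rfloor$, whp the first criterion alone selects one trajectory, by Theorem 1. For $p=\lfloor ne^{-\frac12\sqrt{\ln n}}\rfloor$ and any $s\le n^{1/8}$, Theorems 2 and 3 give whp $\exp(n^{3/4+o(1)})$ lexicographically optimal trajectories. They are tied in all $s$ criteria, and each of them is stable.
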